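# Version Spaces Without Tractable Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a good representation can make version-space classification tractable when the consistency problem is not, if unlimited time may be spent building the representation. Sometimes it can. For mod-3 gates on $n$ variables consistency is NP-complete, yet every version space classifies all examples exactly as a committee of $O(n^2)$ of its members does. We determine when this property survives the combination of concepts. Let $C$ be any Boolean concept class that is closed under substituting constants and literals for variables. Consider the classes with the same closure property whose concepts are Boolean functions of boundedly many concepts of $C$. All of them have polynomial-size committees if and only if $C$ has bounded degree over some prime field. Under the nonuniform Exponential Time Hypothesis, the same criterion governs all polynomial-size representations that permit polynomial-time classification. The proof rests on a Ramsey-type structure theorem that leaves only two kinds of obstruction: 2-term DNF, and gates modulo a product of two distinct primes.

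## 1 Introduction

A sample of labeled examples seldom identifies a target concept, but it may still settle the labels of many unseen examples. Mitchell (1982) captured this with the *version space*, the set of all concepts in a class that fit the sample. An example is classified when these concepts are unanimous about it. Mitchell represented a version space by its maximally specific and maximally general members, the boundary sets $S$ and $G$. Haussler (1988) showed that these can be exponentially large, and Hirsh (1992) replaced one of them by the negative examples.

Hirsh, Mishra, and Pitt (1997; 2004) kept nothing but the sample. They proved that version-space classification is tractable exactly when one can efficiently decide whether any concept fits a sample, and concluded that this *consistency problem* matters more than the choice of representation. Their theorem charges for all the work done between receiving the sample and labeling an example. A sample, however, may be collected once and consulted many times. If consistency is NP-hard, can the cost be paid just once?

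This is a question of knowledge compilation (Selman & Kautz 1996; Darwiche & Marquis 2002), and we have not found it posed for version spaces with a hard consistency problem. The closest work concerns memory. The *star number* of a class bounds how many examples are needed to describe a version space (Hanneke & Yang 2015; Hanneke 2024), and low rank is a standard reason for the star number to be small (see Li et al. 2022). Wu (2026) studies the cost of retaining and consulting version spaces of monotone conjunctions, for which consistency is easy.

We show that preprocessing can help. If the concepts are polynomials of bounded degree over a prime field, then polynomially many members of a version space can vote on behalf of all the rest. Like $S\cup G$, such a *committee* is a subset of the version space, but it is selected by linear independence instead of generality.

Our main result is a converse. It applies to every class that is *projection-closed*, meaning closed under substituting constants and literals for variables. If such a class has unbounded degree over every prime field, then Boolean functions of boundedly many of its concepts express either all 2-term DNF formulas or all gates modulo a product of two distinct primes. Under the nonuniform Exponential Time Hypothesis, neither of these classes can be compiled. With no complexity assumption, Boolean functions of just two of its concepts already have too many version spaces to store in polynomially many bits in the number of variables.

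The difficulty lies in extracting anything from high degree alone. Ramsey's theorem is often used to find a symmetric restriction of a function (see Barrington, Straubing, & Thérien 1990; Alon & Beigel 2001), but that restriction may be constant. We alternate between restrictions that gain symmetry and restrictions that keep the degree full. Unless the class contains all monomials or all clauses, a bounded number of rounds achieves both.

After giving definitions (Section 2), we prove the structure theorem (Section 3) and the characterization (Section 4). We then turn to other operations (Section 5) and to particular classes (Section 6).

## 2 Definitions and Notation

An *example* is a point of $X_n=\{0,1\}^n$, which we also identify with the set of its 1-positions. A *concept* is a function $c:X_n\to\{0,1\}$, and a *concept class* $C$ has a set $C_n$ of concepts for each $n\ge1$. A *sample* $[P,N]$ consists of positive and negative examples $P,N\subseteq X_n$, and its size is $n+|P|+|N|$. Its version space $C_{P,N}$ is the set of concepts in $C_n$ that are 1 on $P$ and 0 on $N$.

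For a set $V$ of concepts, $\mathrm{classify}(V)(x)$ is "$\emptyset$" if $V$ is empty. Otherwise it is "$+$" if all members of $V$ are 1 on $x$, "$-$" if all are 0, and "?" if they disagree.

**Definition 2.1** $C$ is *compilable* if, for every sample, $\mathrm{classify}(C_{P,N})$ has a Boolean circuit whose size is bounded by a fixed polynomial in the size of the sample.

This covers every polynomial-size representation from which examples can be classified in polynomial time, however long it takes to build.

**Definition 2.2** A *$j$-committee* for $V$ is a set $K\subseteq V$ such that any $j$ or fewer labeled examples that fit a member of $V$ also fit a member of $K$. A *committee* is a 1-committee, that is, a subset with $\mathrm{classify}(K)=\mathrm{classify}(V)$. A class has *small committees* if each of its version spaces has a committee of size polynomial in the size of the sample.

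**Definition 2.3** A *projection* of $c\in C_n$ is a concept on variables $y_1,\dots,y_r$ obtained by replacing each variable of $c$ by $0$, $1$, some $y_i$, or some $\neg y_i$. A class is *projection-closed* if it contains all projections of its concepts. We write $C^{[k]}$ for the class of all concepts $g(c_1,\dots,c_k)$, where the $c_i$ are in $C$ and $g$ is any Boolean function. A class is *derived from* $C$ if it is projection-closed and contained in $C^{[k]}$ for some $k$.

Monomials and clauses (both including the constants), $k$-term DNF, 1-decision lists, and Boolean halfspaces are all projection-closed.

For a prime $p$, every concept is a unique multilinear polynomial over $\mathbb F_p$. A class has *bounded degree* over $\mathbb F_p$ if these degrees have a bound independent of $n$. Projections do not raise degree. A concept $c$ on a variable set $T$ has *full degree* $|T|$ if and only if

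$$\sum_{U\subseteq T}(-1)^{|U|}c(U)\not\equiv0\pmod p. \tag{1}$$

For a periodic sequence $\sigma:\mathbb Z\to\{0,1\}$, a *$\sigma$-gate* is a concept $\sigma(a_0+a_1x_1+\dots+a_nx_n)$ with integer weights. The weights can be taken nonnegative, so every $\sigma$-gate is a projection of $\sigma(x_1+\dots+x_t)$ for all large $t$. When $\sigma$ is the indicator of the multiples of $m$, the $\sigma$-gates form the projection-closed class $\mathrm{MOD}_m$.

**Proposition 2.1** *If $\sigma$ has period $p^a$, every $\sigma$-gate has degree less than $p^a$ over $\mathbb F_p$.*

**Proof:** This is standard. Since $(1+X)^{p^a}=1+X^{p^a}$ over $\mathbb F_p$, the sequences $w\mapsto\binom wi \bmod p$ with $i<p^a$ have period $p^a$. They are linearly independent, so they span all sequences of that period. For $w=x_1+\dots+x_t$, the value $\binom wi$ is the $i$th elementary symmetric polynomial. ∎

Our conditional results need at most the following assumption.

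**Hypothesis H** *Some language in NP has no circuits of size $2^{O(\sqrt\lambda\log\lambda)}$ on inputs of length $\lambda$.*

Hypothesis H implies $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. It follows from the nonuniform Exponential Time Hypothesis, which says that for some $\delta>0$, 3-SAT on $r$ variables has no circuits of size $O(2^{\delta r})$. Indeed, for each $\varepsilon>0$ the sparsification lemma (Impagliazzo, Paturi, & Zane 2001) reduces a 3-CNF formula, in time $2^{\varepsilon r}\mathrm{poly}(r)$, to a disjunction of $2^{\varepsilon r}$ formulas of $O(r\log r)$ bits each.

## 3 Degree and the Structure of Concept Classes

Throughout this section $C$ is projection-closed. We use two classical facts (Graham, Rothschild, & Spencer 1990).

- *Ramsey's theorem.* For every $t$ there is an $R(t)$ with the following property. If the subsets of a set of size at least $R(t)$ are 2-colored, there is a $t$-element subset $T$ such that the color of $U\subseteq T$ depends only on $|U|$.
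- *The finite unions theorem.* For every $r$, if the nonempty subsets of a large enough finite set are 2-colored, there are $r$ disjoint nonempty sets all of whose nonempty unions have the same color.

**Definition 3.1** $C$ is *$r$-determined* if no two concepts of $C_r$ differ on exactly one example.

The same condition appears as the uniqueness axiom for nilspaces (Antolín Camarena & Szegedy 2010).

**Proposition 3.1** *$C$ contains all monomials, or contains all clauses, or is $r$-determined for some $r$.*

**Proof:** Suppose that for every $n$ two concepts of $C_n$ differ on exactly one example. After negating variables, that example is $\emptyset$. Color every nonempty set by the label that both concepts give it. Given $r$, for large $n$ there are disjoint nonempty sets $Y_1,\dots,Y_r$ whose nonempty unions all have the same label $b$.

One of the two concepts labels $\emptyset$ with $1-b$. In it, substitute $y_i$ for the variables of $Y_i$ and 0 for all other variables. The result is $y_1\vee\dots\vee y_r$ or its negation. One of these outcomes occurs for infinitely many $r$, and projections then give all clauses or all monomials. ∎

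The next proposition is the central step. A concept is *symmetric* if its value on $U$ depends only on $|U|$.

**Proposition 3.2** *If $C$ is $r$-determined and has unbounded degree over $\mathbb F_p$, then every $C_t$ contains a symmetric concept of full degree over $\mathbb F_p$.*

**Proof:** Put $t_r=t$ and $t_{i-1}=R(t_i)$ for $i=r,\dots,1$. Some concept has a nonzero coefficient on a set $T_0$ of at least $t_0$ variables. Setting its other variables to 0 gives a concept $f$ of full degree on $T_0$.

We construct sets $T_0\supseteq T_1\supseteq\dots\supseteq T_r$, with $|T_i|=t_i$ for $i\geq1$, and sets $Y_i\subseteq T_{i-1}\setminus T_i$. Write $f_0=f$ and

$$f_i(U)=f(Y_1\cup\dots\cup Y_i\cup U)\qquad(U\subseteq T_i).$$

For $i=1,\dots,r$ we require that

1. $f_{i-1}(U)$ depends only on $|U|$ for $U\subseteq T_i$, and
2. $f_i$ has full degree on $T_i$.

Given $f_{i-1}$, Ramsey's theorem supplies a set $T_i$ with the first property. By (1),

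$$0\not\equiv\sum_{Y\subseteq T_{i-1}\setminus T_i}(-1)^{|Y|}\sum_{U\subseteq T_i}(-1)^{|U|}f_{i-1}(Y\cup U)\pmod p.$$

Some inner sum is therefore nonzero modulo $p$. Taking the corresponding $Y$ as $Y_i$ gives the second property.

It remains to show that $f_r$ is symmetric. For $U\subseteq T_r$ and $I\subseteq\{1,\dots,r\}$, let

$$g_U(I)=f\Big(U\cup\bigcup_{j\in I}Y_j\Big).$$

The sets $U,Y_1,\dots,Y_r$ are disjoint, so $g_U$ is a projection of $f$ and belongs to $C_r$. Suppose $I\ne\{1,\dots,r\}$, and let $i$ be the least index missing from $I$. Then

$$g_U(I)=f_{i-1}\Big(U\cup\bigcup_{j\in I,\ j>i}Y_j\Big).$$

The argument on the right is a subset of $T_i$. By the first property, $g_U(I)$ depends on $U$ only through $|U|$.

Thus if $|U|=|U'|$, the concepts $g_U$ and $g_{U'}$ agree except possibly at $I=\{1,\dots,r\}$. Since $C$ is $r$-determined, they agree there too, which says that $f_r(U)=f_r(U')$. ∎

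**Proposition 3.3** *Under the same assumptions, $C$ contains all $\sigma$-gates for some $\sigma$ whose least period has a prime factor other than $p$.*

**Proof:** Let $t\ge2^r+r$, and let $s(w)$ be the value of the concept from Proposition 3.2 on sets of size $w$. For $0\le j\le t-r$, fix $j$ variables to 1 and $t-r-j$ variables to 0. This gives a symmetric concept in $C_r$ with values $s(j),\dots,s(j+r)$. The first and the last of these values each belong to a single example.

Put $W_j=(s(j),\dots,s(j+r-1))$. Since $C$ is $r$-determined,

$$W_j=W_{j'}\iff W_{j+1}=W_{j'+1}\qquad(0\le j,j'\le t-r).$$

Two of $W_0,\dots,W_{2^r}$ coincide. Moving backward gives $W_0=W_\pi$ for some $1\le\pi\le2^r$. Moving forward gives $s(w)=s(w+\pi)$ whenever $0\le w\le t-\pi$.

There are finitely many sequences of period at most $2^r$. Hence, for a single such sequence $\sigma$ and infinitely many $t$, the concept $\sigma(x_1+\dots+x_t)$ is in $C$ and has degree $t$. So $C$ contains all $\sigma$-gates. By Proposition 2.1, the least period of $\sigma$ is not $p^a$ for any $a\ge0$. ∎

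**Theorem 3.1** *Every projection-closed class $C$ satisfies at least one of the following.*

*(i) $C$ has bounded degree over some prime field.*

*(ii) $C$ contains all monomials or all clauses.*

*(iii) $C$ contains all $\sigma$-gates and all $\sigma'$-gates, where the least periods of $\sigma$ and $\sigma'$ are divisible by distinct primes $q$ and $q'$, respectively.*

**Proof:** Suppose (i) and (ii) fail. By Proposition 3.1, Proposition 3.3 applies to every prime. Apply it with $p=2$ to obtain $\sigma$ and $q$, and then with $p=q$ to obtain $\sigma'$ and $q'\ne q$. ∎

## 4 Degree and Version-Space Compilability

We examine the three cases in turn. The first uses the linear-algebra argument for representative sets (Lovász 1977; Kratsch & Wahlström 2012) and needs no closure assumption.

**Proposition 4.1** *Suppose all concepts of $C$ have degree at most $d$ over $\mathbb F_p$, and let $D=\sum_{i\le d}\binom ni$. For $j\ge1$, every $V\subseteq C_n$ has a $j$-committee with at most $(D+1)^j$ members. In particular, $C$ has small committees and is compilable.*

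**Proof:** Let $\hat c\in\mathbb F_p^{D+1}$ consist of a 1 followed by the coefficients of $c$. The indicator that $c$ fits a labeled example is $c(x)$ or $1-c(x)$, which is linear in $\hat c$. The indicator that $c$ fits $j$ or fewer given examples is therefore linear in the tensor power $\hat c^{\otimes j}$.

Choose $K\subseteq V$ whose tensor powers form a basis for the span of those of $V$. An indicator that vanishes on $K$ then vanishes on $V$, so $K$ is a $j$-committee. For $j=1$, a circuit classifies $x$ by evaluating at most $D+1$ polynomials with at most $D$ terms each. ∎

For the second case we combine the hardness proof of Pitt and Valiant (1988) with selector variables of the kind used by Selman and Kautz (1996).

**Theorem 4.1** *2-term DNF is compilable if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof:** ($\Leftarrow$) Consistency is in NP, and two consistency tests classify an example (Hirsh, Mishra, & Pitt 1997).

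($\Rightarrow$) Fix $r\ge2$. Let $E$ contain the $2r$ literals on $y_1,\dots,y_r$, and a selector $s_\gamma$ for each nonempty set $\gamma$ of at most three literals. Let $\mathcal F$ consist of the sets $\{y_i,\neg y_i\}$ and $\gamma\cup\{s_\gamma\}$. Call a 2-coloring of $E$ *proper* if no set in $\mathcal F$ is monochromatic.

A 3-CNF formula $\varphi$ is satisfiable if and only if some proper coloring is constant on $Z_\varphi=\{s_\gamma:\gamma\in\varphi\}$. Given a satisfying assignment, color the literals by their truth values, color $Z_\varphi$ false, and color each other selector differently from one of its literals. Conversely, reading the color of $Z_\varphi$ as false gives a satisfying assignment.

Now take one Boolean variable for each element of $E$, and let $x_Z$ be the example whose zeros are exactly $Z$. Set

$$P=\{x_{\{e\}}:e\in E\},\qquad N=\{x_F:F\in\mathcal F\}.$$

We claim that some consistent formula $T_1\vee T_2$ accepts $x_Z$ if and only if some proper coloring is constant on $Z$.

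Given such a coloring, let $T_j$ be the conjunction of the variables not colored $j$. Then $T_1\vee T_2$ accepts exactly the examples whose zeros are monochromatic, as required.

Conversely, let $T_1\vee T_2$ be consistent, with $T_1$ accepting $x_Z$. The examples accepted by a term are closed under bitwise AND. So for $F\in\mathcal F$, neither term accepts $x_{\{e\}}$ for all $e\in F$. If one term contained the negation of variable $e$, the other would accept $x_{\{e'\}}$ for every $e'\ne e$. This is impossible because some pair in $\mathcal F$ avoids $e$. Both terms are thus monotone. Color $e$ with 1 if $T_1$ accepts $x_{\{e\}}$, and with 2 otherwise. This coloring is proper, and by monotonicity all of $Z$ has color 1.

The sample depends only on $r$ and has size $O(r^3)$. A formula $\varphi$ is satisfiable exactly when $x_{Z_\varphi}$ is classified "$+$" or "?". Compilability therefore gives polynomial-size circuits for 3-SAT. ∎

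For the third case we need the construction of Barrington, Beigel, and Rudich (1994), in the vector form due to Grolmusz (2000).

**Proposition 4.2** *Let $q\ne q'$ be fixed primes. For every $\lambda\geq2$ there are $L=2^{O(\sqrt\lambda\log\lambda)}$ and maps $\alpha,\alpha',\beta$ from $X_\lambda$ to $\mathbb F_q^L$, $\mathbb F_{q'}^L$, and $X_L$, respectively, with the following properties. Each map has circuits of size $2^{O(\sqrt\lambda\log\lambda)}$. The products $\alpha(y)\cdot\beta(z)\in\mathbb F_q$ and $\alpha'(y)\cdot\beta(z)\in\mathbb F_{q'}$ are always 0 or 1, and both are 0 if and only if $y=z$.*

**Proof:** Let $Q$ and $Q'$ be the least powers of $q$ and $q'$ exceeding $\sqrt\lambda$. The Hamming distance $\Delta$ between $y$ and $z$ is less than $QQ'$, so it is zero exactly when both $Q$ and $Q'$ divide it.

By Proposition 2.1, the indicator of $Q\nmid\Delta$ is a polynomial over $\mathbb F_q$ of degree less than $Q$ in the bits $y_i+z_i-2y_iz_i$. Let $\beta(z)$ list all $L$ products of fewer than $\max(Q,Q')$ distinct variables $z_i$. Let $\alpha(y)$ list the corresponding coefficients of this polynomial. Each coefficient is a polynomial in $y$ with at most $L$ terms. Define $\alpha'$ in the same way. ∎

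**Theorem 4.2** *If $m$ has two distinct prime factors, then $\mathrm{MOD}_m$ does not have small committees. Under Hypothesis H it is not compilable.*

**Proof:** Let $q$ and $q'$ be two such factors, and put

$$\mu(y)=\tfrac mq\,\alpha(y)+\tfrac m{q'}\,\alpha'(y)\in\mathbb Z_m^L.$$

Since $m/q+m/q'<m$, we have $\mu(y)\cdot\beta(z)=0$ in $\mathbb Z_m$ if and only if $y=z$.

Let $A$ be a language in NP. Take a circuit of NAND gates, of size $2^{O(\sqrt\lambda\log\lambda)}$, whose inputs are $y\in X_\lambda$ and a witness. At wire $o$ it computes whether the witness certifies $y\in A$. At wire $w(i,\ell)$ it computes binary digit $\ell$ of $\mu(y)_i$.

Form the following homogeneous system over $\mathbb Z_m$. Its unknowns are $u$, $v_1,\dots,v_L$, and one $b_w$ for each wire $w$.

$$
\begin{aligned}
ju&\ne0&&(1\le j<m),\\
b_w&\ne ju&&(2\le j<m,\ \text{every wire }w),\\
b_{w'}+b_{w''}+2b_w-2u&\ne ju&&(2\le j<m,\ \text{every gate }w=\mathrm{NAND}(w',w'')),\\
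b_o&=u,\\
v_i&=\textstyle\sum_\ell2^\ell b_{w(i,\ell)}&&(1\le i\le L).
\end{aligned}
$$

The first line says that $u$ is a unit. Divide all unknowns by $u$. The second line then says that each $b_w$ is 0 or 1. The third says that the integer $b_{w'}+b_{w''}+2b_w-2$, which lies between $-2$ and $2$, is 0 or 1 modulo $m$. As $m\ge6$, this holds exactly when the gate is evaluated correctly. So the vectors $v$ occurring in solutions are exactly the $u\mu(y)$ with $u$ a unit and $y\in A\cap X_\lambda$.

To turn the system into a sample, give each unknown $s$ the Boolean variables $s^0,\dots,s^{m-1}$. Make $\emptyset$ and all sets $\{s^0,s^j\}$ with $j\ge1$ positive examples. They say precisely that $a_0=0$ and that $s^1,\dots,s^{m-1}$ all have the weight opposite to that of $s^0$. Regard this common weight as the value of $s$.

Represent a form $\sum_s k_s s$, where $0\le k_s<m$, by the example $\{s^j:1\le j\le k_s\}$. A concept that fits the examples so far accepts this one exactly when the form vanishes. Add each equation of the system as a positive example and each inequation as a negative example. The resulting sample has size $2^{O(\sqrt\lambda\log\lambda)}$.

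Let $x_z$ represent the form $\sum_i\beta(z)_iv_i$. A consistent concept with $v=u\mu(y)$ accepts $x_z$ if and only if $y=z$. Hence $z\in A$ exactly when $x_z$ is classified "$+$" or "?". If $\mathrm{MOD}_m$ were compilable, every $A$ in NP would have circuits of size $2^{O(\sqrt\lambda\log\lambda)}$, contrary to Hypothesis H.

For the unconditional claim, let $A$ contain all strings. Each $x_z$ is then accepted by some consistent concept, and each consistent concept accepts only one $x_z$. A committee needs $2^\lambda$ members, which is superpolynomial in the size of the sample. ∎

We can now prove the main result.

**Theorem 4.3** *For a projection-closed class $C$, the following are equivalent.*

*(a) $C$ has bounded degree over some prime field.*

*(b) $C^{[2]}$ has at most $2^{\mathrm{poly}(n)}$ distinct version spaces over $X_n$.*

*(c) Every class derived from $C$ has small committees.*

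*They imply the next statement, and under Hypothesis H they are equivalent to it.*

*(d) Every class derived from $C$ is compilable.*

**Proof:** If $C$ has degree at most $d$ over $\mathbb F_p$, then $C^{[k]}$ has degree at most $kd$. Proposition 4.1 gives (c) and (d). A nonempty version space consists of the concepts that agree with all of its "$+$" and "$-$" answers, so it is determined by any committee for it. The committees of Proposition 4.1 take $\mathrm{poly}(n)$ bits, which gives (b).

Suppose now that (a) fails. Call $Z\subseteq X_n$ a *star* if for each $x\in Z$ some concept of $C^{[2]}$ accepts $x$ and no other example in $Z$. The samples $[\emptyset,N]$ with $N\subseteq Z$ then have $2^{|Z|}$ distinct version spaces. So stars of superpolynomial size refute (b). By Theorem 3.1 there are two cases.

*Case (ii).* Here $C^{[2]}$ contains all monomials and all 2-term DNF formulas, so both classes are derived from $C$. The whole of $X_n$ is a star, which refutes (b). Under Hypothesis H, Theorem 4.1 refutes (d).

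For (c) we use Haussler's (1988) sample for monomials. Take $r$ disjoint pairs of variables. Make the all-ones example positive, and for each pair make the example with zeros on just that pair negative. Each of the $2^r$ examples with exactly one 1 per pair is accepted by a consistent monomial, and no consistent monomial accepts two of them. A committee thus needs $2^r$ members.

*Case (iii).* Let $\pi$ and $\pi'$ be the least periods of $\sigma$ and $\sigma'$. The values $\sigma(w),\dots,\sigma(w+\pi-1)$ determine $w$ modulo $\pi$, and hence modulo $q$. The same holds for $\sigma'$ and $q'$. So $\mathrm{MOD}_{qq'}\subseteq C^{[\pi+\pi']}$. Theorem 4.2 refutes (c) and, under Hypothesis H, also (d).

For (b), choose $j$ with $\sigma(j)\ne\sigma(j+\pi/q)$, which exists because $\pi$ is the least period. Choose $j'$ likewise for $\sigma'$. For $y\in X_\lambda$, let $c_y\in C^{[2]}$ accept $x\in X_L$ when

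$$\sigma\big(j+\tfrac\pi q\,\alpha(y)\cdot x\big)=\sigma(j)\quad\text{and}\quad\sigma'\big(j'+\tfrac{\pi'}{q'}\,\alpha'(y)\cdot x\big)=\sigma'(j').$$

By Proposition 4.2, $c_y$ accepts $\beta(z)$ if and only if $y=z$. The examples $\beta(z)$ form a star of size $2^\lambda$ on $2^{O(\sqrt\lambda\log\lambda)}$ variables. ∎

The proof also gives a gap in the possible growth of the star number. This is the largest $s$ for which there are examples $x_1,\dots,x_s$ and concepts $c_0,\dots,c_s$ such that, among these examples, $c_i$ differs from $c_0$ on $x_i$ alone.

**Corollary 4.1** *Let $C$ be projection-closed. If $C$ has bounded degree over some prime field, the star number of $C^{[2]}$ is polynomial in $n$. Otherwise it is at least $2^{\Omega((\log n/\log\log n)^2)}$.*

**Proof:** In the first case the differences $c_i-c_0$ are linearly independent polynomials of bounded degree. In the second, use the stars above with $c_0$ identically 0. In case (iii), take the largest $\lambda$ with $L\le n$ and add dummy variables. ∎

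## 5 Other Version-Space Operations

Let $C$ have bounded degree over a prime field, and let $K$ be a committee for $V=C_{P,N}$, stored as a list of distinct polynomials.

**Collapse and Convergence:** $V$ is empty exactly when $K$ is. It has a single member exactly when $K$ does, since two different concepts disagree on some example.

**Subset Testability and Equality:** $V\subseteq C_{P',N'}$ if and only if every member of $K$ fits $[P',N']$. For if a member of $V$ mislabels one of these examples, so does a member of $K$. Two such tests decide equality.

**Union and Difference:** These operations need not produce version spaces, but committees still represent their results. The union of two committees is a committee for the union. If $K$ is a 2-committee, then $K\setminus C_{P',N'}$ is a committee for $V\setminus C_{P',N'}$. Indeed, any $c$ in the latter set mislabels some example $e$ of $[P',N']$, and for each $x$ some member of $K$ agrees with $c$ on both $e$ and $x$.

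**Update and Retraction:** Discarding the members of a $(j+1)$-committee that mislabel a new example leaves a $j$-committee for the updated version space. Polynomial space thus provides for any fixed number of updates. Arbitrary batches of updates or retractions, followed by a collapse test, cannot in general be supported in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Each coloring instance below arises by updating the empty sample, and also by retracting examples from the instance for a complete graph.

## 6 Example Concept Classes

**Modular Gates:** For $m\ge3$, consistency for $\mathrm{MOD}_m$ is NP-complete. Given a graph, take variables $v$ and $v'$ for each vertex. Make $\emptyset$ and each $\{v,v'\}$ positive, and make $\{u,v'\}$ negative for each edge $uv$. The consistent weight vectors correspond to the proper $m$-colorings. With Propositions 2.1 and 4.1 and Theorem 4.2, this settles every modulus.

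| Modulus | Consistency | Committee size | Compilable |
|---|---|---|---|
| $m=2$ | in P | $O(n)$ | yes |
| prime power $m>2$ | NP-complete | $O(n^{m-1})$ | yes |
| any other $m>2$ | NP-complete | superpolynomial in the worst case | no, under Hypothesis H |

Committees can be exponentially smaller than boundary sets. For $\mathrm{MOD}_2$ with one positive and one negative example, each of the $2^{n-1}$ consistent concepts accepts half of $X_n$. All of them lie in both $S$ and $G$.

**$k$-Term DNF:** Theorem 4.1 holds for every fixed $k\ge2$. Add $k-2$ variables that are 0 in all the old examples. Make their unit vectors positive and the zero vector negative. A term that accepts one of these unit vectors can accept no example in which that variable is 0, so two terms remain for the old instance. Conversely, the new variables serve as the extra terms.

Only the "$-$" answers are hard to compile. Every $k$-term DNF formula is a $k$-CNF formula, so the examples classified "$+$" are described by a conjunction of $O(n^k)$ clauses.

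**Individual Classes:** Theorem 4.3 concerns a class together with its Boolean combinations, and does not classify single classes. Monomials have unbounded degree over every field, yet they are compilable because their consistency problem is easy. The class $\mathrm{MOD}_2\cup\mathrm{MOD}_3$ falls under case (iii), yet it has small committees, formed by joining one for each modulus. Passing to subclasses in (c) and (d) is also necessary, since the class of all concepts has committees of at most two members. We leave the classification of single classes open. One case we cannot decide is that of $\sigma$-gates where $\sigma$ repeats the pattern $000111$.
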